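# Two Ties Suffice: A Short Proof of When Noisy Early Stopping Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy Early Stopping keeps the model that is most accurate on noisily labelled validation data. Toner and Storkey (2024) showed that, with unlimited validation data, this choice is optimal for clean labels, for every distribution and every set of models, exactly when the noise is uniform, symmetric and class-preserving. We give a shorter proof. Up to an additive constant, the noisy risk is a clean risk in which each mistake carries a price. Equal positive prices preserve the ranking of models. Conversely, two ties between constant classifiers force all the prices to agree. The argument needs neither the covariance formula nor the linear algebra of the original. It also yields Toner and Storkey's worst-case bound for asymmetric noise, without their separability assumption.

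## 1 Introduction

### 1.1 Context and Problem Statement

When training labels are unreliable, validation labels are usually unreliable too. A practitioner deciding when to stop training must then rank models by their accuracy on corrupted labels, although the aim is accuracy on correct ones. Toner and Storkey (2024) call this practice **Noisy Early Stopping** (NES). Their main theoretical result, given as Facts 1 and 2 of their paper, identifies the noise models under which NES always selects correctly.

**Scope.** This paper concerns the proof of that characterisation. It covers any number of classes, any data distribution, and noise that may depend on both the label and the data point.

**Contributions.** We derive the characterisation from one identity and two test distributions, one supported on a single labelled point and the other on two. The second test is the main simplification. It compares different classes and different locations at once, where the original proof needs a separate argument for each. The same identity gives short proofs of the accompanying bounds for non-uniform and asymmetric noise.

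### 1.2 Paper Outline

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states the results and compares the two proofs, and Section 5 concludes. Formal statements and proofs are in Appendix A. The whole proof of the main theorem is in Appendix A.1 and uses no cited result.

## 2 Background

### 2.1 Notation and Terminology

**Domains.** The dataspace $\mathcal X\subset\mathbb R^d$ is non-empty, and the labels are $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$. A data-label distribution $p$ is the law of a pair $(X,Y)$ in $\mathcal X\times\mathcal Y$. As in Toner and Storkey's proof, point masses are allowed. All functions are measurable.

**Classifiers.** The 0-1 risk of a probability estimator depends only on the label it predicts, so we work directly with classifiers $f:\mathcal X\to\mathcal Y$. Every classifier arises from an estimator with one-hot outputs. We write $f_i$ for the constant classifier that always predicts $i$.

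**Label Noise.** A noise model gives the law of the noisy label $\widetilde Y$ through the matrices

$$T_{ij}(x)=\Pr(\widetilde Y=i\mid Y=j,\ X=x),$$

whose columns sum to one. It is *uniform* if $T(x)$ does not depend on $x$. It is *symmetric*, with rate $\eta(x)$, if every off-diagonal entry of $T(x)$ equals $\eta(x)/(c-1)$.

**Clean and Noisy Risk.** We write

$$R(f)=\Pr(f(X)\ne Y),\qquad R^\eta(f)=\Pr(f(X)\ne\widetilde Y),\qquad \eta=\Pr(\widetilde Y\ne Y).$$

The overall noise rate $\eta$ may depend on $p$ and $T$, but never on $f$.

#### 2.1.1 Class-Preserving Label Noise

Noise is *class-preserving for $p$* if the most probable clean labels and the most probable noisy labels agree at every $x$. We call a noise model *class-preserving* if this holds for every $p$.

Uniform symmetric noise sends each class probability $u$ to $\left(1-\frac{c\eta}{c-1}\right)u+\frac{\eta}{c-1}$. It is therefore class-preserving exactly when $\eta<\frac{c-1}{c}$.

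### 2.2 Assumptions and Problem Statement

We use Toner and Storkey's idealisation of NES: noisy risks are known exactly, and any model visited in training may be selected. Let $\mathcal Q$ be the finite, non-empty set of these models. Write $f^\eta_*$ for a minimiser of $R^\eta$ in $\mathcal Q$, and $f_*$ for a minimiser of $R$ in $\mathcal Q$.

**Problem Statement:** For which noise models do $R^\eta$ and $R$ have the same minimisers in $\mathcal Q$, whatever $p$ and $\mathcal Q$ may be?

## 3 Related Work

**Noisy and Clean 0-1 Risk.** The affine relation between the two risks under uniform symmetric noise goes back to Angluin and Laird (1988) for two classes. Ghosh et al. (2017) give the multiclass form.

The idea of writing the noisy risk as a weighted count of clean mistakes is also known. Our Lemma A.1 extends the binary identity in the proof of Theorem 1 of Manwani and Sastry (2013), who use it to construct a failure under non-uniform noise. Menon et al. (2016) give a related weighted identity. A multiclass special case, for separable data, appears in Toner and Storkey's lemma on "$g$-vectors", but they do not use it for the characterisation. Chen et al. (2021) prove the left inequality in (5) below for uniform noise and separable data.

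**Characterisations of Symmetric Noise.** The closest work is Toner and Storkey (2024, Appendix C), whose argument is the only one we know for the full characterisation. Our first test, a point mass, is taken from it.

Zhu et al. (2024, Theorem 5) show that the Bayes classifier is preserved for every distribution exactly when the noise is symmetric at each $x$, with rate below $(c-1)/c$. That theorem has a weaker hypothesis and allows the rate to vary with $x$. A proof built on it would still need a separate argument for uniformity.

**Order-Preserving Losses.** Van Rooyen et al. (2015) study the dual question for two classes: they fix symmetric noise and ask which losses keep their ordering. Using ties between mixtures to determine costs up to scale is a classical device from expected utility theory (von Neumann and Morgenstern, 1947). Our second test is an elementary instance of it.

## 4 Noisy 0-1 Risk as a Priced Clean Risk

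Suppose the true label at $x$ is $j$ and a classifier predicts $i$. Relative to a correct prediction, its chance of matching the noisy label falls by

$$\pi_x(j\to i):=T_{jj}(x)-T_{ij}(x).$$

We call this the **price** of the prediction. Correct predictions have price zero, and we make no assumption about the sign of other prices. The noisy risk is $\eta$ plus the expected price, whereas the clean risk charges $1$ for every mistake. The facts below keep Toner and Storkey's numbering.

### 4.1 Uniform Symmetric Label Noise

**Fact 1:** Under uniform, symmetric, class-preserving noise, the two risks have the same minimisers for every $p$ and $\mathcal Q$, and

$$R^\eta(f)=\eta+\Big(1-\frac{c\eta}{c-1}\Big)R(f).\tag{1}$$

The reason is that such noise gives every mistake the same positive price.

### 4.2 Asymmetric and Non-Uniform Label Noise

**Fact 2:** No other noise model preserves the minimisers for every $p$ and $\mathcal Q$. A failure can always be exhibited with two constant classifiers and at most two labelled points.

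Facts 1 and 2 together form the main theorem, Theorem A.2.

**Example: Two Points.** Take two classes, with symmetric noise of rate $0$ at $x$ and $0.4$ at $x'$. Mistakes cost $1$ at $x$ and $0.2$ at $x'$. Put mass $1/4$ on $(x,1)$ and $3/4$ on $(x',2)$. The classifiers $f_1$ and $f_2$ have clean risks $0.75$ and $0.25$, but noisy risks $0.45$ and $0.55$. NES prefers many cheap mistakes to a few expensive ones.

#### 4.2.1 Additional Assumptions

**Fact 3:** If the noise is class-preserving for $p$, the clean and noisy distributions have the same Bayes-optimal classifiers.

**Fact 4:** Under non-uniform symmetric noise, (1) gains a term proportional to the covariance of the local noise rate and the local accuracy.

**Fact 5:** If every mistake has a price in $[a,b]$, where $a>0$, then NES loses at most $\big(R^\eta(f^\eta_*)-\eta\big)(1/a-1/b)$ in clean risk.

### 4.3 Comparison With the Original Proof

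| Claim | Toner and Storkey (2024) | This paper |
|---|---|---|
| Equation (1) | Special case of a covariance formula derived from noisy posteriors | One subtraction |
| Off-diagonal entries agree within a column | Tie at a point mass | The same tie |
| They agree across columns | Double stochasticity, a $c\times c$ linear system, and rank–nullity | Tie on two points |
| They agree across locations | The covariance formula | The same two-point tie |
| $\eta<(c-1)/c$ is necessary | Left implicit | Positivity of the price |

The original uniformity argument ends by requiring a difference of covariances to vanish, without showing that preservation of the ranking forces this. The two-point tie makes that step unnecessary.

## 5 Conclusion

### 5.1 Summary

NES is exact for all distributions and model sets precisely when the noise gives all mistakes one positive price. Uniformity, symmetry and class preservation together amount to this single condition, so they can be proved together.

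### 5.2 Limitations and Future Directions

Like the original result, ours concerns exact risks and ignores the sampling error of a finite validation set. It is also a worst-case statement. It does not explain why NES performed well under asymmetric noise in Toner and Storkey's neural network experiments. Explaining that would require knowing which mistakes the networks make during training.

## A Theoretical Proofs

### A.1 Facts 1 and 2: The Main Theorem

Recall that $\pi_x(j\to i)=T_{jj}(x)-T_{ij}(x)$.

**Lemma A.1.** For every noise model, distribution and classifier,

$$R^\eta(f)=\eta+\mathbb E\big[\pi_X(Y\to f(X))\big].\tag{2}$$

*Proof.* Conditioning on $(X,Y)$ gives $1-\eta=\mathbb E[T_{YY}(X)]$ and $1-R^\eta(f)=\mathbb E[T_{f(X)Y}(X)]$. Subtract the second equation from the first. ∎

**Theorem A.2** (Toner and Storkey). *For a noise model $T$, the following are equivalent.*

*(i) $T$ is uniform and symmetric, with rate $\eta<\frac{c-1}{c}$.*

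*(ii) For every distribution $p$ and every finite non-empty set $\mathcal Q$ of classifiers, $R^\eta$ and $R$ have the same minimisers in $\mathcal Q$.*

*When these hold, so does Equation (1).*

*Proof.* Assume (i). Every mistake has price $\lambda=1-\eta-\frac{\eta}{c-1}=1-\frac{c\eta}{c-1}>0$. So (2) reads $R^\eta=\eta+\lambda R$, which is (1) and implies (ii).

Assume (ii). Taking $\mathcal Q$ to be a pair shows that ties and strict inequalities in clean risk carry over to noisy risk.

**One point.** Put all the mass on $(x,j)$. By (2),

$$R^\eta(f_i)=\eta+\pi_x(j\to i).$$

In clean risk, the classifiers $f_i$ with $i\ne j$ tie with one another and lose to $f_j$, whose price is zero. Hence all mistakes at $(x,j)$ share one price $\lambda(x,j)>0$.

**Two points.** Let $j\ne k$, and let $x,x'$ be arbitrary, possibly equal. Put mass $\frac12$ on each of $(x,j)$ and $(x',k)$. Then $f_k$ errs only on the first of these and $f_j$ only on the second, so they tie in clean risk. By (2), the corresponding noisy tie reads

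$$\eta+\tfrac12\lambda(x,j)=\eta+\tfrac12\lambda(x',k).$$

Thus any two points with different labels have the same price. So do two points with the same label, since each can be compared with one point carrying another label. All mistakes therefore have a common price $\lambda>0$.

Each column of each $T(x)$ now consists of $c-1$ equal off-diagonal entries $t$ and a diagonal entry $t+\lambda$. The column sums to one, so $t=(1-\lambda)/c$. This is uniform symmetric noise with rate $\frac{c-1}{c}(1-\lambda)<\frac{c-1}{c}$. ∎

### A.2 Other Readings of Facts 1 and 2

The original facts are stated informally. The theorem also covers the following two readings.

**One-Sided Agreement.** Suppose we assume only that every noisy minimiser is a clean minimiser, for all $p$ and $\mathcal Q$. Strict clean inequalities still carry over. So do ties between distinct constants $f_i$ and $f_k$, as follows.

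Suppose they tie in clean risk under $p$, and mix $p$ with weight $\varepsilon>0$ of a point mass labelled $i$. Then $f_i$ wins strictly in clean risk, and hence in noisy risk. Risks are affine in $\varepsilon$, so letting $\varepsilon\to0$ gives $R^\eta(f_i)\le R^\eta(f_k)$ under $p$. Exchanging $i$ and $k$ gives equality. The proof of (i) uses nothing more.

**Class Preservation for One Distribution.** Fact 1 remains true if the uniform symmetric noise is class-preserving only for the given $p$. The derivation of (1) is valid at every rate, so only $\eta\ge\frac{c-1}{c}$ needs attention. In that case the map in Section 2.1.1 is non-increasing, so a least probable clean label is a most probable noisy label. Class preservation then forces all clean labels to be equally likely at each $x$. All classifiers tie in clean risk, and by (1) they tie in noisy risk.

### A.3 Facts 3 and 4

Fact 3 is immediate, as Toner and Storkey observe. A classifier is Bayes-optimal exactly when it almost surely predicts a most probable label, and class preservation leaves those labels unchanged.

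**Corollary A.3** (Fact 4). Let the noise be symmetric with rate $\eta(x)$ at $x$, so that $\eta=\mathbb E[\eta(X)]$. Put $g_f(x)=\Pr(Y=f(x)\mid X=x)$ and $C(f)=\operatorname{Cov}(\eta(X),g_f(X))$. Then

$$R^\eta(f)=\eta+\Big(1-\frac{c\eta}{c-1}\Big)R(f)+\frac{c}{c-1}\,C(f).\tag{3}$$

If $\eta<\frac{c-1}{c}$, it follows that

$$R(f^\eta_*)-R(f_*)\le\frac{C(f_*)-C(f^\eta_*)}{\frac{c-1}{c}-\eta}.\tag{4}$$

*Proof.* A mistake at $x$ has price $1-\frac{c}{c-1}\eta(x)$ and occurs with probability $1-g_f(x)$. By (2), $R^\eta(f)-\eta$ is the mean of the product of these quantities. Writing this as the product of their means plus their covariance gives (3). Substituting (3) into $R^\eta(f^\eta_*)\le R^\eta(f_*)$ gives (4). ∎

By (4), NES is exact when $\eta<\frac{c-1}{c}$ and $C$ vanishes on $\mathcal Q$. In general, Cauchy–Schwarz bounds $|C(f)|$ by the product of the standard deviations of $\eta(X)$ and $g_f(X)$. Inserting this in (3) gives Toner and Storkey's two-sided estimate.

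### A.4 Fact 5

**Corollary A.4.** Suppose that $0<a\le\pi_x(j\to i)\le b$ for all $x$ and all $i\ne j$. Then, for every $p$ and $\mathcal Q$,

$$0\le R(f^\eta_*)-R(f_*)\le\frac{R^\eta(f^\eta_*)-\eta}{a}-\frac{R^\eta(f_*)-\eta}{b}\le\big(R^\eta(f^\eta_*)-\eta\big)\Big(\frac1a-\frac1b\Big).$$

*Proof.* The first inequality holds by the definition of $f_*$. By (2), every classifier satisfies

$$aR(f)\le R^\eta(f)-\eta\le bR(f).\tag{5}$$

Applying the left half to $f^\eta_*$ and the right half to $f_*$ gives the second inequality. The third follows from $R^\eta(f_*)\ge R^\eta(f^\eta_*)$. ∎

In Toner and Storkey's worst-case theorem (their Theorem C.3), the noise is uniform with diagonal entries $1-\eta$. Its off-diagonal entries lie in $[\eta_{\min},\eta_{\max}]$, where $\eta_{\max}<1-\eta$. Taking

$$a=1-\eta-\eta_{\max},\qquad b=1-\eta-\eta_{\min}$$

recovers both of their inequalities. Taking $a=1-2\eta$ and $b=1-\eta$ recovers their corollary for pairwise noise with $\eta<1/2$. Their further assumptions, that the data are separable and that the columns of $T$ are permutations of one another, are not needed.
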